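\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\ML}{\mathcal{L}_{\mathrm{ML}}}
\newcommand{\XL}{\widehat{\mathcal{L}}}
\newcommand{\one}{\bm{1}}
\newcommand{\ave}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Extrapolated Composite Likelihoods and a Sharp Threshold\\ for Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The composite likelihood built from all blocks of $k$ out of $n$ variables is known to decrease to the true log-likelihood as $k$ grows, but its error is typically of order $n-k$.
We give an explicit linear combination of the first $k$ composite likelihoods whose error is $O(ne^{-\kappa k})$ for every model that satisfies a zero-freeness condition.
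For restricted Boltzmann machines whose weight matrices have absolute row sums at most $a$ and absolute column sums at most $b$, we prove a sharp threshold.
If $ab<1$, the convergence is exponential, the gradients converge at a rate independent of $n$, and no function of the first $k$ composite likelihoods converges faster than exponentially.
If $ab>1$, every such function has a worst-case error of order $n$, even when $k$ is a small constant fraction of $n$.
\end{abstract}

\section{Introduction}

The likelihood of an undirected graphical model contains a sum over all configurations, so it can rarely be evaluated.
The pseudo-likelihood (PL)~\cite{Besag} avoids this sum by predicting one variable at a time from the others.
A \textit{composite likelihood} (CL)~\cite{Lindsay} predicts whole blocks of variables, and larger blocks are used to buy accuracy with computation~\cite{Asuncion}.

Yasuda, Kataoka, Waizumi and Tanaka~\cite{Yasuda} took all blocks of size $k$ among $n$ variables, and proved that the resulting CL, $\CL_k$, decreases with $k$ to the true log-likelihood $\ML$.
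Their theorem gives neither a rate nor a lower bound on $\ML$.
Other work on block size concerns the estimators.
Liang and Jordan~\cite{Liang} compared the asymptotic variances obtained from different CLs.
Li et al.~\cite{Li} proved that, when one random block is drawn for each datum, the asymptotic variance decreases with $k$.
They also bounded it by the Cram\'er--Rao bound times a Poincar\'e constant, which is at least $n/k$.
On the negative side, Cai and Shi~\cite{CaiShi} showed that a CL can be exponentially insensitive to the weights of well-separated modes.
To our knowledge, it has not been determined how accurately the CLs of low order fix the log-likelihood.

We first treat models with an arbitrary energy function.
We combine $\CL_1,\ldots,\CL_k$ with signed weights that depend on neither the parameters nor the data.
Under a zero-freeness condition, this refines the chain of~\cite{Yasuda} to monotone upper and lower bounds whose gap is exponentially small in $k$ (proposition~\ref{prop:general}).
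We then turn to restricted Boltzmann machines (RBMs)~\cite{Hinton} whose absolute weights sum to at most $a$ at each visible unit and at most $b$ at each hidden unit.
The smallest worst-case error with which any function of $\CL_1,\ldots,\CL_k$ can approximate $\ML$ is
\[
n\,e^{-\Theta(k)}\quad\text{if } ab<1 \text{ and } k\le n-2,
\qquad\qquad
\Theta(n)\quad\text{if } ab>1\text{ and } k\le\gamma n,
\]
where $\gamma>0$ depends only on $a$ and $b$ (proposition~\ref{prop:threshold}).
Thus the block size needed for a small fixed error per variable jumps from a constant to order $n$ as $ab$ crosses $1$.

Several of the tools are borrowed.
Signed combinations of marginal likelihoods of different orders appear in~\cite{CoxReid,LYS}.
Our positive results use Barvinok's interpolation method~\cite{Barvinok} twice, with a symmetrization in the manner of Minsky and Papert~\cite{MP} in between.
Interpolation is already known to approximate high-temperature partition functions from the model parameters~\cite{BB}.
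The point here is that the $k$ numbers $\CL_1,\ldots,\CL_k$ suffice, and that the approximation is linear in them, so its score is exactly unbiased.
Our negative result combines locally satisfiable parity constraints, as in Cai, F\"urer and Immerman~\cite{CFI}, with the use of phases as binary variables, as in Sly~\cite{Sly}.

\section{Composite Likelihood Estimation}

Let $\bm{x}=(x_i)_{i\in\Omega}$, $\Omega=\{1,\ldots,n\}$, where each $x_i$ takes finitely many values.
Let $P(\bm{x})=P(\bm{x}\mid\bm{\theta})$ be a strictly positive distribution, and let $Q$ be the empirical distribution of a data set.
The data need not come from the model.
For a block $c\subseteq\Omega$ with complement $\bar c$, put
\begin{equation}
f(c):=\sum_{\bm{x}}Q(\bm{x})\ln P(\bm{x}_c\mid\bm{x}_{\bar c}),
\qquad
\CL_k:=\binom nk^{-1}\sum_{|c|=k}f(c).
\label{eq:CL}
\end{equation}
Then $f(\emptyset)=0$ and $f(\Omega)=\ML$.
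The main result of~\cite[Proposition 2]{Yasuda} states that, for all $P$ and $Q$,
\begin{equation}
\CL_1\ge\CL_2\ge\cdots\ge\CL_n=\ML.
\label{eq:chain}
\end{equation}

This convergence is slow.
The difference $\CL_k-\ML$ is an average of terms $-\ln P(\bm{x}_{\bar c})$ with $|\bar c|=n-k$.
If all the probabilities $P(x_i\mid\bm{x}_{\Omega\setminus\{i\}})$ are at most $q<1$, the chain rule gives
\[
\CL_k-\ML\ge(n-k)\ln(1/q).
\]
Rescaling does not repair this.
For $n/2$ independent pairs of spins with coupling $J$ and uniform data, a direct computation gives $\ML-\frac nk\CL_k=\frac{n(n-k)}{2(n-1)}\ln\cosh J$.
We therefore use all the orders up to $k$ together.

\subsection{Systematic Choice of Weights}

Write $[s^r]g$ for the coefficient of $s^r$ in a power series $g$.
To a function $F$ on blocks with $F(\emptyset)=0$ we attach the polynomial
\[
\ell_F(p):=\sum_{c\subseteq\Omega}p^{|c|}(1-p)^{n-|c|}F(c),
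\]
so that $\ell_F(0)=0$ and $\ell_F(1)=F(\Omega)$.
For $0<\epsilon\le1$, define
\[
\phi_\epsilon(s):=-\frac\epsilon2\ln\big(1-(1-e^{-2/\epsilon})s\big),
\qquad
\omega_{k,m}:=\sum_{r=0}^{k-1}[s^r]\phi_\epsilon^{\,m-1},
\qquad
\mathsf{X}_kF:=\sum_{m=1}^k\omega_{k,m}\,[p^m]\ell_F .
\]
We call $\XL_k:=\mathsf{X}_kf$ the $k$th-order \textit{extrapolated CL}.
Since $\ell_f(p)=\sum_j\binom njp^j(1-p)^{n-j}\CL_j$, it equals
\begin{equation}
\XL_k=\sum_{m=1}^k\omega_{k,m}\binom nm\sum_{j=1}^m(-1)^{m-j}\binom mj\CL_j .
\label{eq:XL}
\end{equation}
For example, $\XL_1=n\CL_1$ is the usual log-PL, and $\XL_2=n\CL_1+\frac\epsilon2(1-e^{-2/\epsilon})\binom n2(\CL_2-2\CL_1)$.
Direct evaluation of $\XL_k$ takes $\sum_{j\le k}\binom nj2^j$ energy evaluations per datum for binary variables.
When $k\le n/2$, this is at most twice the number needed for $\CL_k$.
Note that $\omega_{k,1}=1$.
Hence $\mathsf{X}_kF=F(\Omega)$ whenever $F$ is additive, that is, $F(c)=\sum_{i\in c}F(\{i\})$.

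Let $U_\epsilon:=\{z\in\mathbb{C}\mid\dist(z,[0,1])<\epsilon\}$ and $R_\epsilon:=1+\frac12e^{-2/\epsilon}$.
For $|s|\le R_\epsilon$ we have $|(1-e^{-2/\epsilon})s|\le1-\frac12e^{-2/\epsilon}$, and therefore
\[
-\tfrac\epsilon2\ln2\le\re\phi_\epsilon(s)\le1+\tfrac\epsilon2\ln2,
\qquad
|\im\phi_\epsilon(s)|\le\tfrac\pi4\epsilon .
\]
So $\phi_\epsilon$ maps this disc into $U_\epsilon$, with $\phi_\epsilon(0)=0$ and $\phi_\epsilon(1)=1$.
If $g$ is holomorphic on $U_\epsilon$ and $|g|\le B$ there, Cauchy's estimate for $g\circ\phi_\epsilon$ gives
\begin{equation}
g(1)=\sum_{r\ge0}G_r,
\qquad
G_r:=\sum_{m=0}^r\big([z^m]g\big)\big([s^r]\phi_\epsilon^{\,m}\big),
\qquad
|G_r|\le BR_\epsilon^{-r}.
\label{eq:interp}
\end{equation}
This is the interpolation step of~\cite[Section 2.2]{Barvinok}.

We want to apply (\ref{eq:interp}) to $\ell_f(p)/p$.
The difficulty is that $\ell_f$ is an average of logarithms of partition functions, and for nonreal $p$ the weights of this average have exponentially large total modulus.
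The next proposition overcomes this.
We write $\one_c$ for the indicator vector of $c$.

\begin{proposition}\label{prop:core}
Let $0<\delta\le1$, $\lambda:=R_\delta^{1/2}$ and $0<\epsilon\le(\lambda+\lambda^{-1}-2)/4$.
Let $\Gamma$ be holomorphic near the origin of $\mathbb{C}^n$, with $\Gamma(\bm{0})=0$.
Suppose that, for every block $c$, the function $z\mapsto\Gamma(z\one_c)$ extends to a holomorphic function $g_c$ on $U_\delta$ with $|g_c|\le B$.
Then $F(c):=g_c(1)$ satisfies, for all $k\ge1$,
\[
|\mathsf{X}_kF-F(\Omega)|\le C_0Be^{-\kappa k},
\qquad
\kappa:=\ln R_\epsilon,
\qquad
C_0:=\frac1{\epsilon(1-\lambda^{-1})(1-R_\epsilon^{-1})}.
\]
\end{proposition}

\begin{proof}
Apply (\ref{eq:interp}) to each $g_c$, with $\delta$ in place of $\epsilon$.
This gives $F(c)=\sum_rG_r(c)$ with $|G_r(c)|\le B\lambda^{-2r}$, and $F$ and all $G_r$ vanish at the empty block.
The coefficient $[z^m]g_c$ is the homogeneous part of $\Gamma$ of degree $m$, evaluated at $\one_c$.
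Hence $G_r(c)$ is a polynomial of degree at most $r$ in the entries of $\one_c$.
The map $F\mapsto\ell_F$ sends a product of $j$ distinct entries of $\one_c$ to $p^j$.
Thus $\ell_{G_r}$ has degree at most $r$.
For $p\in[0,1]$ it is an average of values of $G_r$, so its modulus is at most $B\lambda^{-2r}$ there.

Bernstein's inequality says that a polynomial $\Pi$ of degree at most $r$ satisfies $|\Pi(p)|\le\lambda^r\max_{[0,1]}|\Pi|$ on the ellipse $|p|+|1-p|\le(\lambda+\lambda^{-1})/2$.
(It follows from the maximum principle for $v^r\Pi((2+v+v^{-1})/4)$ on $|v|\le1$.)
This ellipse contains $U_\epsilon$, because $|p|+|1-p|<1+2\epsilon$ on $U_\epsilon$.
As there are finitely many blocks, $\ell_F(p)=\sum_r\ell_{G_r}(p)$ for every complex $p$.
Consequently
\[
|\ell_F(p)|\le\sum_{r\ge0}B\lambda^{-r}=\frac B{1-\lambda^{-1}}=:B'
\qquad(p\in U_\epsilon).
\]

Since $\ell_F(0)=0$, the polynomial $g(p):=\ell_F(p)/p$ is bounded by $B'/\epsilon$ on $U_\epsilon$.
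This is clear for $|p|\ge\epsilon$, and it is the Schwarz lemma for $|p|<\epsilon$.
Now apply (\ref{eq:interp}) to $g$.
The whole series sums to $F(\Omega)$, and its terms with $r<k$ sum to $\mathsf{X}_kF$.
The remaining terms have total modulus at most $(B'/\epsilon)R_\epsilon^{-k}/(1-R_\epsilon^{-1})$.
\end{proof}

Given a strictly positive product distribution $\pi(\bm{y})=\prod_i\pi_i(y_i)$ and a datum $\bm{x}$, define the polynomial
\begin{equation}
Y_{\bm{x}}(\bm{z}):=\sum_{\bm{y}}\frac{P(\bm{y})}{\pi(\bm{y})}\prod_{i\in\Omega}\Big((1-z_i)\,\mathbb{I}[y_i=x_i]+z_i\pi_i(y_i)\Big).
\label{eq:Y}
\end{equation}
This is a partition function in an external field that clamps variable $i$ to the datum when $z_i=0$ and frees it when $z_i=1$.
We say that the model is \textit{$\delta$-zero-free} if there is a $\pi$ such that $Y_{\bm{x}}(z\one_c)\ne0$ for every datum $\bm{x}$, every block $c$ and every $z\in U_{2\delta}$.
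Conditions of this type are a standard way to express the absence of a phase transition; see~\cite{Barvinok,PR,ShaoShi}.

\begin{proposition}\label{prop:general}
For every $0<\delta\le1$ there are $\epsilon,\kappa,C>0$, depending only on $\delta$, such that every $\delta$-zero-free model satisfies
\begin{equation}
|\XL_k-\ML|\le Cne^{-\kappa k}\qquad(1\le k\le n).
\label{eq:rate}
\end{equation}
Consequently, the quantities
\[
\CL_k^-:=\max_{1\le j\le k}\big(\XL_j-Cne^{-\kappa j}\big),
\qquad
\CL_k^+:=\min\Big\{\CL_k,\ \min_{1\le j\le k}\big(\XL_j+Cne^{-\kappa j}\big)\Big\},
\]
which are functions of $\CL_1,\ldots,\CL_k$, satisfy $\CL_k^+\le\CL_k$ and
\begin{equation}
\CL_1^+\ge\CL_2^+\ge\cdots\ge\CL_n^+=\ML\ge\CL_n^-\ge\cdots\ge\CL_1^-,
\qquad
\CL_k^+-\CL_k^-\le2Cne^{-\kappa k}.
\label{eq:newchain}
\end{equation}
\end{proposition}

\begin{proof}
Take $\epsilon=(\lambda+\lambda^{-1}-2)/4$, $\kappa$ and $C_0$ from proposition~\ref{prop:core}.
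Both $\XL_k$ and $\ML$ are linear in $Q$, so it is enough to prove (\ref{eq:rate}) for a single datum $\bm{x}$.
Put $\Gamma(\bm{z}):=\ln\big(Y_{\bm{x}}(\bm{z})/Y_{\bm{x}}(\bm{0})\big)$ near the origin.

The polynomial $z\mapsto Y_{\bm{x}}(z\one_c)$ has at most $n$ roots, each at distance at least $\delta$ from the convex set $U_\delta$.
Hence $\Gamma(z\one_c)$ extends to a holomorphic $g_c$ on $U_\delta$ with $|g_c'|\le n/\delta$.
Since $g_c(0)=0$, we get $|g_c|\le2n/\delta$.
The same polynomial is positive on $[0,1]$, so $g_c(1)$ is the real logarithm.
From $Y_{\bm{x}}(\one_c)=P(\bm{x}_{\bar c})/\pi(\bm{x}_{\bar c})$ we obtain
\[
f(c)=\sum_{i\in c}\ln\pi_i(x_i)-g_c(1).
\]
The first term is additive, so $\mathsf{X}_k$ makes no error on it.
Proposition~\ref{prop:core} applied to the second term gives (\ref{eq:rate}) with $C=2C_0/\delta$.
Finally, (\ref{eq:newchain}) follows from (\ref{eq:rate}) and (\ref{eq:chain}).
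\end{proof}

Under this condition, an error of $\eta$ per variable is reached with blocks of size $O(\ln(1/\eta))$, whatever $n$ is.
The original CL needs blocks of size $(1-O(\eta))n$ when the single-variable conditional probabilities are bounded away from $1$.

\section{Application to Restricted Boltzmann Machines}

An RBM has visible units $x_i=\pm1$, $i\in\Omega$, and hidden units $h_j=\pm1$, $j\in H$.
Its visible distribution is
\[
P(\bm{x}\mid\bm{\theta})\propto\sum_{\bm{h}}\exp\Big(\sum_i\alpha_ix_i+\sum_j\beta_jh_j+\sum_{i,j}w_{i,j}x_ih_j\Big)
\propto e^{\sum_i\alpha_ix_i}\prod_{j\in H}\cosh\Big(\beta_j+\sum_iw_{i,j}x_i\Big),
\]
where $\bm{\theta}=(\bm{\alpha},\bm{\beta},\bm{w})$.
For $a,b>0$, let $\mathcal{R}_n(a,b)$ be the class of RBMs with $n$ visible units such that
\[
\sum_{j\in H}|w_{i,j}|\le a\quad(i\in\Omega),
\qquad
\sum_{i\in\Omega}|w_{i,j}|\le b\quad(j\in H).
\]
The biases, the signs of the weights, the degrees and the number of hidden units are unrestricted.

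We first verify zero-freeness.
Let $V$ be the disjoint union of $\Omega$ and $H$.
Put $J_{ij}=J_{ji}=w_{i,j}$ for $i\in\Omega$, $j\in H$, and $J_{uv}=0$ for all other pairs.
For $\bm{t}\in\mathbb{C}^V$, $S\subseteq V$ and $\bm{\xi}\in\mathbb{R}^S$, define
\[
Z_S(\bm{\xi}):=\sum_{\bm{s}\in\{\pm1\}^S}\ \prod_{u\in S}\frac{1+t_us_u}2\,\exp\Big(\sum_{u\in S}\xi_us_u+\sum_{\{u,v\}\subseteq S}J_{uv}s_us_v\Big).
\]
Let $\ave{\cdots}$ denote the normalized average with the complex weights of $Z_V(\bm{0})$.
The next proposition is only a tool.
It is a weighted variant of a theorem of Barvinok and Barvinok~\cite{BB}.
Its proof extends a real contraction of Weitz's type~\cite{Weitz} to a complex neighborhood, as Peters and Regts~\cite{PR} did.

\begin{proposition}\label{prop:zero}
Let $ab<1$.
There is $\delta_0\in(0,1]$, depending only on $a$ and $b$, with the following property.
For every machine in $\mathcal{R}_n(a,b)$ and every $\bm{t}$ with $\dist(t_u,[-1,1])\le\delta_0$ for all $u$, we have $Z_V(\bm{0})\ne0$, $|\ave{s_u}|\le2$ and $|\ave{s_us_v}|\le6$.
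\end{proposition}

\begin{proof}
Put $\rho:=\sqrt{ab}<1$, $D:=\max(a,b)$ and
\[
M(\zeta,t):=\frac{\sinh\zeta+t\cosh\zeta}{\cosh\zeta+t\sinh\zeta}.
\]
For real $\zeta$ and $t\in[-1,1]$, the denominator is positive, $M\in[-1,1]$, and $\partial_\zeta M=1-M^2\in[0,1]$.
By compactness there are $\eta\in(0,1]$ and $K\ge1$ such that, on the convex set
\[
\mathcal{K}:=\big\{(\zeta,t)\ \big|\ |\re\zeta|\le2D,\ |\im\zeta|\le\eta,\ \dist(t,[-1,1])\le\eta\big\},
\]
the denominator does not vanish, $|M|\le2$, $|\partial_\zeta M|\le\rho^{-1/2}$ and $|\partial_tM|\le K$.
Let $r_u:=\eta\sqrt{a/D}$ for $u\in\Omega$ and $r_u:=\eta\sqrt{b/D}$ for $u\in H$.
Then $r_u\le\eta$ and $\sum_v|J_{uv}|r_v\le\rho r_u$.
Set $\delta_0:=(1-\sqrt\rho)\,\eta\sqrt{\min(a,b)/D}\,/K$.

Call $\bm{\xi}\in\mathbb{R}^S$ admissible for $S$ if $|\xi_u|\le\sum_{v\notin S}|J_{uv}|$ for all $u\in S$.
We claim that, for every admissible $\bm{\xi}$, we have $Z_S(\bm{\xi})\ne0$, and that $m^S_u(\bm{\xi}):=\partial_{\xi_u}Z_S(\bm{\xi})/Z_S(\bm{\xi})$ satisfies
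\[
|m_u^S(\bm{\xi})|\le2,\qquad|\im m_u^S(\bm{\xi})|\le r_u\qquad(u\in S).
\]
We use induction on $|S|$, starting from $Z_\emptyset=1$.
Take any $u\in S$, and put $S':=S\setminus\{u\}$ and $\bm{\xi}(y):=(\xi_v+yJ_{uv})_{v\in S'}$.
This field is admissible for $S'$ when $y\in[-1,1]$.
Integrating the logarithmic derivative in $y$ gives $Z_{S'}(\bm{\xi}(\pm1))=Ae^{\pm\chi}$ for some $A\ne0$, where
\[
\chi:=\frac12\int_{-1}^1\sum_{v\in S'}J_{uv}\,m_v^{S'}(\bm{\xi}(y))\,dy .
\]
By the induction hypothesis, $\zeta:=\xi_u+\chi$ satisfies $|\zeta|\le2D$ and $|\im\zeta|\le\rho r_u$.
So $(\zeta,t_u)\in\mathcal{K}$.
Summing over $s_u$ gives
\[
Z_S(\bm{\xi})=A(\cosh\zeta+t_u\sinh\zeta)\ne0,
\qquad
m_u^S(\bm{\xi})=M(\zeta,t_u).
\]
In particular $|m_u^S(\bm{\xi})|\le2$.
Let $t'$ be the point of $[-1,1]$ nearest to $t_u$.
Comparing with the real number $M(\re\zeta,t')$, we find $|\im m_u^S(\bm{\xi})|\le\sqrt\rho\,r_u+K\delta_0\le r_u$.
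This proves the claim.

The case $S=V$, $\bm{\xi}=\bm{0}$ gives the first two assertions.
In that case, for $v\ne u$,
\[
\ave{s_us_v}=\sum_{y=\pm1}y\,\frac{1+y\ave{s_u}}2\,m_v^{V\setminus\{u\}}(\bm{\xi}(y)),
\]
which has modulus at most $6$.
\end{proof}

Learning uses gradients, so we bound them as well.
Let $\bm{U}(\bm{x}):=\nabla_{\bm{\theta}}\ln P(\bm{x}\mid\bm{\theta})$, and let $\bm{U}_k(\bm{x})$ be the gradient of $\XL_k$ for the single datum $\bm{x}$.
Write $\mathbb{E}$ for the expectation under $P(\cdot\mid\bm{\theta})$.
The vector $\bm{U}_k$ is a fixed linear combination of conditional scores, so $\mathbb{E}\,\bm{U}_k=\bm{0}$ for every $k$ and every $\bm{\theta}$.
The Fisher information, and the Godambe information of $\bm{U}_k$, are
\[
\mathcal{I}:=\mathbb{E}[\bm{U}\bm{U}^\top],
\qquad
\mathcal{G}_k:=\mathbb{E}[\nabla\bm{U}_k]^\top\,\mathbb{E}[\bm{U}_k\bm{U}_k^\top]^{\dagger}\,\mathbb{E}[\nabla\bm{U}_k],
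\]
where $\dagger$ denotes the pseudo-inverse.

\begin{proposition}\label{prop:rbm}
Let $ab<1$.
There are $\epsilon,\kappa,C>0$, depending only on $a$ and $b$, such that the following hold for all $1\le k\le n$, every machine in $\mathcal{R}_n(a,b)$ and every data set.
\begin{itemize}
\item[(i)] The bounds (\ref{eq:rate}) and (\ref{eq:newchain}) hold.
\item[(ii)] Every coordinate of $\nabla_{\bm{\theta}}\XL_k-\nabla_{\bm{\theta}}\ML$ has modulus at most $Ce^{-\kappa k}$.
\item[(iii)] The matrix $\mathcal{I}-\mathcal{G}_k$ is positive semidefinite, and its entries have modulus at most $C^2e^{-2\kappa k}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $\pi_i(y):=(1+y\tanh\alpha_i)/2$ in (\ref{eq:Y}), and fix any configuration $\bm{x}$.
Then $Y_{\bm{x}}(\bm{z})$ is a positive constant times $Z_V(\bm{0})$, evaluated at
\[
t_i=(1-z_i)x_i+z_i\tanh\alpha_i\quad(i\in\Omega),
\qquad
t_j=\tanh\beta_j\quad(j\in H).
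\]
If $z_i\in U_{2\delta}$, then $\dist(t_i,[-1,1])\le4\delta$.
By proposition~\ref{prop:zero}, the model is $\delta$-zero-free with $\delta:=\delta_0/4$, and proposition~\ref{prop:general} applies.

(ii) Again it is enough to treat one datum.
Write $\ave{\cdots}_{\bm{z}}$ for the average at the above $\bm{t}$.
At $\bm{z}=\one_c$, it is the conditional expectation given $\bm{x}_{\bar c}$ under the joint law of the visible and hidden units.
Let $\theta$ be $\alpha_i$, $\beta_j$ or $w_{i,j}$, and let $O$ be $s_i$, $s_j$ or $s_is_j$ accordingly.
Then
\[
\partial_\theta f(c)=\partial_\theta\ln P(\bm{x})-\partial_\theta\ln P(\bm{x}_{\bar c})=\ave{O}_{\bm{0}}-\ave{O}_{\one_c}.
\]
By proposition~\ref{prop:zero}, the rational function $\Gamma(\bm{z}):=\ave{O}_{\bm{0}}-\ave{O}_{\bm{z}}$ satisfies the hypothesis of proposition~\ref{prop:core} with $B=12$.
The weights do not depend on $\bm{\theta}$, so $\partial_\theta\XL_k=\mathsf{X}_k(\partial_\theta f)$.
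This proves (ii) once $C$ is enlarged to at least $12C_0$.

(iii) Differentiating $\mathbb{E}\,\bm{U}_k=\bm{0}$ gives $-\mathbb{E}[\nabla\bm{U}_k]=\mathbb{E}[\bm{U}_k\bm{U}^\top]$.
Hence $\bm{v}^\top\mathcal{G}_k\bm{v}$ is the squared norm of the projection of $\bm{v}^\top\bm{U}$, in $L^2(P)$, onto the span of the coordinates of $\bm{U}_k$.
It follows that
\[
0\le\bm{v}^\top(\mathcal{I}-\mathcal{G}_k)\bm{v}\le\mathbb{E}\big[(\bm{v}^\top\bm{U}-\bm{v}^\top\bm{U}_k)^2\big].
\]
By (ii), the diagonal entries of $\mathcal{I}-\mathcal{G}_k$ are at most $C^2e^{-2\kappa k}$.
No entry of a positive semidefinite matrix exceeds the largest diagonal entry in modulus.
\end{proof}

In particular, a maximizer of $\XL_k$ over any subset of $\mathcal{R}_n(a,b)$ has a true log-likelihood within $2Cne^{-\kappa k}$ of the supremum over that subset.

\subsection{Lower Bounds}

We now show that neither the exponential form of the rate nor the constant $1$ in the condition $ab<1$ can be improved.
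Define
\[
\mathcal{E}_{n,k}(a,b):=\inf_{\Phi}\ \sup\ \big|\Phi(\CL_1,\ldots,\CL_k)-\ML\big|,
\]
where the infimum is over all functions $\Phi:\mathbb{R}^k\to\mathbb{R}$, and the supremum is over all machines in $\mathcal{R}_n(a,b)$ and all data sets.
If two machines have the same $\CL_1,\ldots,\CL_k$ on some data set, then $\mathcal{E}_{n,k}(a,b)$ is at least half the difference of their log-likelihoods.

Both of our constructions have the following form.
Let $\mu$ be a positive distribution on $\{\pm1\}^n$, let $\mathcal{A}$ be a family of nonempty subsets of $\Omega$, and write $x^e:=\prod_{i\in e}x_i$.
For $J>0$ and $\bm{\sigma}\in\{\pm1\}^{\mathcal{A}}$, put
\begin{equation}
P_{\bm{\sigma}}(\bm{x}):=Z_{\bm{\sigma}}^{-1}\mu(\bm{x})\exp\Big(J\sum_{e\in\mathcal{A}}\sigma_ex^e\Big).
\label{eq:signed}
\end{equation}
The subscript $+$ means that all signs are $+1$.
Let $c$ be a block.
Suppose that $\bm{\tau}\in\{\pm1\}^n$ preserves $\mu$ under coordinatewise multiplication, and that $\tau^e=\sigma_e$ for every $e\in\mathcal{A}$ that meets $c$.
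The sets that do not meet $c$ cancel from the conditional probability, so
\begin{equation}
P_{\bm{\sigma}}(\bm{x}_c\mid\bm{x}_{\bar c})=P_+\big((\bm{\tau}\bm{x})_c\mid(\bm{\tau}\bm{x})_{\bar c}\big).
\label{eq:gauge}
\end{equation}
For the \textit{uniform data set}, which contains each configuration once, this gives $f_{\bm{\sigma}}(c)=f_+(c)$.
Each $x^e$ has mean zero on that data set, so also
\begin{equation}
\ML(P_{\bm{\sigma}})-\ML(P_+)=\ln Z_+-\ln Z_{\bm{\sigma}}.
\label{eq:gap}
\end{equation}

\begin{proposition}\label{prop:ring}
Let $a,b>0$ and $u:=\tanh^2(\min(a,b)/2)$.
For $1\le k\le n-2$, we have $\mathcal{E}_{n,k}(a,b)\ge n(u/2)^{k+2}$.
\end{proposition}

\begin{proof}
Put $r:=k+2$ and $w:=\min(a,b)/2$.
Let $\mu$ be uniform, and let $\mathcal{A}$ be the edge set of $\lfloor n/r\rfloor$ disjoint cycles of length $r$ in $\Omega$.
Give each edge $e$ a hidden unit with weights $w$ and $\sigma_ew$ to its two ends, and set all biases to zero.
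This machine lies in $\mathcal{R}_n(a,b)$.
Its distribution is (\ref{eq:signed}) with $J=\frac12\ln\cosh2w$, so that $\tanh J=u$.
Let $\bm{\sigma}$ have exactly one negative edge on each cycle, and use the uniform data set.

By the Markov property, $f(c)$ is the sum of $f(c')$ over the connected components $c'$ of $c$.
If $|c|\le k$, the edges that meet one component form a path with at most $k+1<r$ edges.
On a path the equations $\tau^e=\sigma_e$ can be solved.
Hence $f_{\bm{\sigma}}(c)=f_+(c)$ whenever $|c|\le k$.

A cycle contributes the factor $(1+u^r)\cosh^rJ$ to $Z_+$, and $(1-u^r)\cosh^rJ$ to $Z_{\bm{\sigma}}$.
By (\ref{eq:gap}),
\[
\mathcal{E}_{n,k}(a,b)\ge\frac12\Big\lfloor\frac nr\Big\rfloor\ln\frac{1+u^r}{1-u^r}\ge\frac n{2r}u^r\ge n(u/2)^r .\qedhere
\]
\end{proof}

For $ab>1$ we use Gallager's theorem that regular low-density parity-check codes of column weight three can have linear minimum distance~\cite[Section 2.2]{Gallager}.
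We need it in the following form.
\textit{For every $d\ge4$ there is $\gamma_0>0$ such that, for all large $N$, some $3N\times dN$ binary matrix has three ones in each column, $d$ ones in each row, and every set of at most $\gamma_0dN$ columns linearly independent over $\mathbb{F}_2$.}

\begin{proposition}\label{prop:super}
Let $ab>1$.
There is $\gamma>0$ such that, for all large $n$, the class $\mathcal{R}_n(a,b)$ contains two machines with the following properties.
\begin{itemize}
\item[(i)] On the uniform data set, they have the same $f(c)$ for every block with $|c|\le\gamma n$.
\item[(ii)] On a certain data set consisting of one datum, they have the same $\CL_k$ for every $k\le\gamma n$.
\item[(iii)] On each of these two data sets, their log-likelihoods differ by at least $2\gamma n$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $a_0<a$ with $a_0b>1$.

\textit{Step 1: a cluster with two phases.}
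A cluster is an RBM with $2d$ visible units, $\lfloor2da_0/b\rfloor$ hidden units, zero biases, and all weights equal to $b/(2d)$.
Its row sums are at most $a_0$, and its column sums equal $b$.
Its visible distribution $\mu_d$ is invariant under permutations and under the global sign flip.
Let $\bar x$ be the mean of its visible units.
By Stirling's formula, the probability of $\bar x=y$ is proportional to $\exp(2d\,\psi(y)+O(\ln d))$, uniformly over the $2d+1$ possible values $y$, where
\[
\psi(y):=\frac{a_0}b\ln\cosh(by)-\frac{1+y}2\ln(1+y)-\frac{1-y}2\ln(1-y).
\]
The function $\psi$ is even and continuous on $[-1,1]$, and $\psi''(0)=a_0b-1>0$.
So there is $m\in(0,1/2)$, independent of $d$, with $\max_{|y|\le2m}\psi<\max_{|y|\le1}\psi$.
Then $\mu_d(|\bar x|\le2m)\to0$ as $d\to\infty$.
By the two symmetries, for all large $d$ and every visible unit $i$ of the cluster,
\begin{equation}
\mu_d(\bar x>0)\ge\tfrac13,
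\qquad
\mathbb{E}_{\mu_d}[x_i\mid\bar x>0]\ge m .
\label{eq:phase}
\end{equation}

\textit{Step 2: a three-spin interaction.}
Given a triple $e$ of visible units and a sign $\sigma_e$, add four hidden units with bias $-1$.
Their weight vectors on $e$ are $w\bm{v}$, where $0<w<1/3$ and $\bm{v}\in\{\pm1\}^3$ runs over the vectors with $v_1v_2v_3=\sigma_e$.
Put $\varphi(y):=\ln\cosh(y-1)$.
The four units add $\varphi(3w)+3\varphi(-w)$ to the logarithm of the weight of $\bm{x}$ if $\sigma_ex^e=1$, and add $\varphi(-3w)+3\varphi(w)$ otherwise.
Up to a constant, they therefore add $J\sigma_ex^e$, where
\[
2J=\varphi(3w)-3\varphi(w)+3\varphi(-w)-\varphi(-3w)=(2w)^3\varphi'''(y_0)
\]
for some $|y_0|\le3w$.
Since $\varphi'''>0$ on $(-\infty,1)$, we have $J>0$.
Also $J\to0$ as $w\to0$.
Fix $w$ so small that $16w\le a-a_0$, $3w\le b$ and $8J\le m^3$.
Then fix $d\ge4$ so large that (\ref{eq:phase}) holds and $3\ln3\le2Jm^3d$.

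\textit{Step 3: the machines.}
Put $N:=\lfloor n/(6d)\rfloor$, so that $dN\ge n/7$ for large $n$, and take Gallager's matrix.
Set $\gamma:=\min(\gamma_0,Jm^3)/7$.
Create one cluster for each of the $3N$ rows.
Split its $2d$ visible units into $d$ pairs, and assign these to the $d$ ones of the row.
The remaining $n-6dN$ visible units are isolated and have zero bias.
Let $\mu$ be the resulting product of cluster distributions and uniform spins.

Each column now owns three pairs, which lie in three different clusters.
There are eight triples that take one unit from each of these pairs.
Let $\mathcal{A}$ consist of these triples for all columns, and attach the hidden units of step 2 to each of them.
We allow only sign vectors $\bm{\sigma}$ that are constant on the eight triples of each column.
A visible unit lies in at most four triples, so its row sum is at most $a_0+16w\le a$.
All column sums of the weight matrix are at most $b$.
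Thus we obtain machines in $\mathcal{R}_n(a,b)$ with the distributions (\ref{eq:signed}).

\textit{Step 4: the CLs agree.}
Fix any allowed $\bm{\sigma}$.
For a block $c$ with $|c|\le\gamma n$, let $T(c)$ be the set of columns that own a unit of $c$.
Then $T=T(c)$ has at most $\gamma_0dN$ elements, so its columns are linearly independent.
Hence we can give each cluster a sign in such a way that, for every column in $T$, the signs of its three clusters multiply to the sign of the column.
Fix one such choice for each $T$.
Let $\tau_i$ be the sign of the cluster of $i$, and let $\tau_i=1$ for isolated units.
Then $\bm{\tau}$ preserves $\mu$, and (\ref{eq:gauge}) holds.
This proves (i) for $P_{\bm{\sigma}}$ and $P_+$.

For (ii), let $\bm{x}^*$ be a configuration that takes opposite values on the two units of every pair.
Let $\iota_T$ be the involution of $\Omega$ that exchanges the two units of every pair on which $\bm{\tau}=-1$.
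Then $\bm{\tau}\bm{x}^*$ is $\bm{x}^*$ permuted by $\iota_T$, and $P_+$ is invariant under $\iota_T$.
By (\ref{eq:gauge}), for the single datum $\bm{x}^*$,
\[
f_{\bm{\sigma}}(c)=f_+(\iota_T(c))\qquad\text{whenever }T(c)=T .
\]
The map $\iota_T$ permutes the blocks of size $k$ with $T(c)=T$.
Summing over these blocks, and then over $T$, proves (ii).

\textit{Step 5: the likelihoods differ.}
The sum of $x^e$ over the eight triples of a column is the product of the sums over its three pairs.
It vanishes at $\bm{x}^*$, so (\ref{eq:gap}) holds for both data sets.

To bound $Z_+$ from below, condition $\mu$ on the event that every cluster has a positive mean.
By (\ref{eq:phase}), this event has probability at least $3^{-3N}$.
The clusters remain independent, so each $x^e$ has conditional mean at least $m^3$.
Jensen's inequality gives
\[
\ln Z_+\ge8Jm^3dN-3N\ln3\ge6Jm^3dN .
\]
On the other hand, the average of $Z_{\bm{\sigma}}$ over independent uniform column signs is at most $\cosh(8J)^{dN}$.
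So some allowed $\bm{\sigma}$ satisfies
\[
\ln Z_{\bm{\sigma}}\le32J^2dN\le4Jm^3dN .
\]
For this $\bm{\sigma}$, the difference (\ref{eq:gap}) is at least $2Jm^3dN\ge2\gamma n$.
\end{proof}

The two machines have bounded degrees and differ only in the signs of some weights.
By (i), they have the same CL on the uniform data set for every fixed family of blocks of size at most $\gamma n$, and for every fixed weighting of those blocks.
The obstruction is therefore not caused by the particular choice (\ref{eq:CL}).
We can now state the threshold.

\begin{proposition}\label{prop:threshold}
Let $a,b>0$.
If $ab<1$, there are $C,\kappa,\kappa'>0$, depending only on $a$ and $b$, such that
\[
ne^{-\kappa'k}\le\mathcal{E}_{n,k}(a,b)\le Cne^{-\kappa k}\qquad(1\le k\le n-2),
\]
and the extrapolated CL (\ref{eq:XL}) achieves the upper bound.
If $ab>1$, there is $\gamma>0$, depending only on $a$ and $b$, such that, for all large $n$,
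\[
\gamma n\le\mathcal{E}_{n,k}(a,b)\le4an\qquad(1\le k\le\gamma n).
\]
\end{proposition}

\begin{proof}
The first assertion follows from propositions~\ref{prop:rbm} and~\ref{prop:ring}, with $\kappa'=3\ln(2/u)$.
The lower bound in the second follows from proposition~\ref{prop:super}.
For the remaining bound, let $\pi_i$ be as in the proof of proposition~\ref{prop:rbm}.
Then $P(x_i\mid\bm{h})$ is within a factor $e^{2a}$ of $\pi_i(x_i)$ for every $\bm{h}$.
The conditional probability of $x_i$ given any set of other visible units is a mixture of these probabilities, so it obeys the same bound.
The chain rule now gives $|n\CL_1-\ML|\le4an$.
\end{proof}

\section{Conclusion}

For zero-free models, we have refined the monotone chain of~\cite{Yasuda} to two-sided bounds that close exponentially fast in the block size and use the same CLs.
For RBMs with $ab<1$, the extrapolated CL also recovers each coordinate of the gradient and each entry of the Fisher information at an exponential rate that does not depend on the size of the machine.
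For $ab>1$, no way of combining CLs with blocks of sublinear size recovers the log-likelihood per variable throughout the class.

The boundary case $ab=1$ is not settled here, and neither is the best exponent for $ab<1$.
The exponent $\kappa$ given by our proof is doubly exponentially small in $1/\delta$.
The results therefore determine the order of convergence, but they do not establish a practical gain at small $k$.

\end{document}
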